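# Keep the Matrix or Pay the Logarithm: The Memory-Sample Tradeoff in Phase Retrieval and Multi-Index Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval in dimension $d$ can be solved from $O(d)$ Gaussian samples, but one-pass stochastic gradient descent (SGD) uses order $d\log d$. The extra logarithm was known to be necessary only for particular versions of SGD. We prove that it is necessary for every one-pass algorithm with $d^{2-\Omega(1)}$ bits of memory. The result covers every Gaussian multi-index model in which the hidden coordinates have conditional mean zero given the label, and it assumes neither label noise nor smoothness. With $S=o(d^2)$ bits, even weak recovery takes $\Omega(d\log(d^2/(S+d)))$ samples. If the label carries second-order information, a block power iteration matches this bound over nearly the whole range of $S$. For classification models and truncated phase retrieval, we prove the same tight bound on the product of samples and passes. At linear sample size, $\Theta(\log d)$ epochs are therefore necessary and sufficient for these models.

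## 1 Introduction

In a Gaussian multi-index model, the label of an input $x\sim N(0,I_d)$ depends only on $z=V^\top x$. Here $V$ is an unknown $d\times r$ matrix with orthonormal columns, and $r$ is a constant. Phase retrieval, where $r=1$ and $y=z^2$, is the basic example. These models are a standard test case for feature learning. The first task in them is *weak recovery*: finding a unit vector that has constant overlap with the span of $V$.

For phase retrieval, spectral methods do this with $O(d)$ samples (Mondelli & Montanari, 2018), but they store a $d\times d$ matrix or revisit the data. One-pass SGD stores a single vector and uses $O(d\log d)$ samples (Tan & Vershynin, 2023). Its squared overlap starts near $1/d$, and each doubling takes order $d$ samples.

Ben Arous et al. (2021) proved that the logarithm is necessary for online spherical SGD with restricted step sizes. Kovačević et al. (2026) use this bound to separate full-batch gradient descent from one-pass SGD, and they note the difficulty of proving hardness for all batch sizes and step-size schedules. This leaves open whether another schedule, loss, architecture or update rule could reach $O(d)$ samples in one pass with small memory.

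**Contributions.** We show that none can. Call a model *balanced* if $\mathbb E[z\mid y]=0$. Every model with an even link function is balanced.

- For every balanced model, a one-pass algorithm with $S$ bits and $n$ samples has expected squared overlap at most $e^{C(1+n/d)}((S+d)/d^2)^{1/5}$ (Theorem 5.1). The constant depends only on $r$, so the bound includes noiseless phase retrieval.
- If $z$ is uniformly sub-Gaussian given $y$, the bound extends to $p$ passes, with the exponent $C(1+n/d)$ multiplied by $p$ (Theorem 5.2). This covers all balanced models with finitely many labels.
- Both bounds give the optimal order of $pn$ whenever the label carries second-order information (Corollary 5.3). In addition, with $d^{2-\Omega(1)}$ bits, one-pass weak recovery from $O(d)$ samples is possible if and only if the model is not balanced.

The main difficulty is that one noiseless sample carries infinite mutual information about $V$. We handle this with an entropy inequality for many independent draws from the posterior, in which the information content of the labels cancels exactly.

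### 1.1 Related Work

Thresholds for single-index models without memory constraints were found by Mondelli & Montanari (2018) and Barbier et al. (2019), and for multi-index models by Troiani et al. (2025). In the terminology of Damian et al. (2024), balanced single-index models are those of generative exponent at least two. At exponent two, their statistical query and low-degree bounds are of order $d$.

Several lower bounds restrict the form of the algorithm. Besides the SGD bound above, Celentano et al. (2020) treat first-order methods with a constant number of iterations. Simchowitz et al. (2018) show that PCA needs logarithmically many matrix-vector queries. Like them, we control the geometric growth of information, but we allow arbitrary update rules.

For unrestricted algorithms, Raz (2016) proved a memory-sample tradeoff for parity learning. Sharan et al. (2019) and OpenAI (2026) show that subquadratic memory makes high-precision linear regression more expensive. At constant accuracy, their bounds are of order $d$. Price & Xun (2024) and Kacham & Woodruff (2024) prove space lower bounds for high-accuracy streaming PCA on worst-case inputs. The closest statistical result is by Dudeja & Hsu (2024), who bound the product of samples, passes and memory for tensor PCA and non-Gaussian component analysis. At second order, that bound is about $d^2$, which any algorithm with $n,S\ge d$ already meets.

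Our proofs use several known tools. Splitting a stream among communicating players is standard (Alon et al., 1999), as is the use of posterior replicas. We reduce posterior correlations with a Gaussian side observation, following Eldan (2020) and El Alaoui & Montanari (2022). Second-moment bounds on overlaps appear in Banks et al. (2018) and Mondelli & Montanari (2018). Lemma D.1 uses the complete bipartite case of Sidorenko's (1993) inequality and is related to Sherstov's (2012) argument for gap Hamming distance.

Our algorithm is a variant of the block power method (Mitliagkas et al., 2013; Hardt & Price, 2014). Shen et al. (2023) apply that method to label-weighted second moments of mini-batches. We analyze the product of the block matrices directly, as Kacham & Woodruff (2024) do.

## 2 Notations and Background on Information

**Notations.** Let $\sigma$ be the uniform distribution on $d\times r$ matrices with orthonormal columns. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For symmetric $A$, its positive part is $A_+$. We write $\mathcal L(\cdot)$ for a law, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural.

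We use the chain rule, and the fact that relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. We also use the Donsker-Varadhan inequality
$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\log \mathbb E_Q e^f. \tag{1}$$

**Gaussian side observations.** Let $\xi$ be a bounded random vector, let $F$ be any random variable, and let $W$ be a standard Gaussian vector independent of $(\xi,F)$. Put $\Sigma_\tau=\mathrm{Cov}(\xi\mid F,\sqrt\tau\,\xi+W)$. Then
$$\frac{d}{d\tau}\,\mathbb E\operatorname{tr}\Sigma_\tau=-\mathbb E\|\Sigma_\tau\|_F^2. \tag{2}$$
This is the standard derivative formula for the minimum mean squared error (Payaró & Palomar, 2009; El Alaoui & Montanari, 2022), applied conditionally on $F$.

## 3 Problem Formulation

A *channel* is a joint law of $(z,y)$, where $z\sim N(0,I_r)$ and $y$ takes values in a standard Borel space. The learner knows the channel. Given $V$, the samples $(x_i,y_i)$ for $i\le n$ are independent copies of $(x,y)$, where
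$$x=Vz+(I-VV^\top)g$$
and $g\sim N(0,I_d)$ is independent of $(z,y)$.

**Definition 3.1.** A *$p$-pass algorithm with $S$ bits* reads the sample sequence $p$ times and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current sample, the time and an independent random seed. The output is a unit vector $\hat u$ determined by the final state and the seed. The algorithm achieves *weak recovery* if, for $V\sim\sigma$, the quantity $\mathbb E\|V^\top\hat u\|^2$ stays bounded away from zero as $d\to\infty$.

**Remark 3.2.** The definition covers any training procedure whose parameters, optimizer state and gradient accumulator fit in $S$ bits. It does not restrict the per-example loss, the batch sizes or the step sizes. For example, a two-layer network of width $d^{0.9}$, trained with Adam at $O(\log d)$ bits of precision, has $S=O(d^{1.9}\log d)$.

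Each result below names the assumptions that it uses.

**Assumption 1 (Balance).** $\mathbb E[z\mid y]=0$ almost surely.

**Assumption 2 (Sub-Gaussian balance).** For some $\kappa\ge1$, almost surely $\mathbb E[e^{\langle t,z\rangle}\mid y]\le e^{\kappa\|t\|^2/2}$ for all $t\in\mathbb R^r$.

**Assumption 3 (Second-order signal).** $\mathbb E[zz^\top\mid y]\ne I_r$ with positive probability.

Phase retrieval satisfies Assumptions 1 and 3. Assumption 2 implies Assumption 1, and further noise on the label preserves both.

A centered law with bounded density relative to the Gaussian is sub-Gaussian. Assumption 2 therefore holds for every balanced channel with finitely many labels, such as $y=\operatorname{sign}(z_1z_2)$. It also holds for truncated phase retrieval, $y=\min(z^2,M)$. There, $z$ is symmetric and bounded given $y<M$, and it is symmetric with bounded relative density given $y=M$.

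## 4 Power Iteration with Limited Memory

Under Assumption 3, there is a bounded function $h$ with $\mathbb E h(y)=0$ and $\Lambda:=\mathbb E[h(y)zz^\top]\neq0$. One choice is the centered indicator of an event on which some entry of $\mathbb E[zz^\top-I\mid y]$ has a fixed nonzero sign. Scale $h$ so that the smallest nonzero singular value of $\Lambda$ is $1$. Then $\mathbb E[h(y)xx^\top]=V\Lambda V^\top$. The algorithm stores only the action of this matrix on $k$ vectors.

> **Algorithm 1** (width $k$, block size $m_0$, number of rounds $T_0$)
>
> 1. Draw a standard Gaussian matrix $Q_0\in\mathbb R^{d\times k}$.
> 2. For $t=1,\dots,T_0$:
>    - Read the next $m_0$ samples, first starting a new pass if fewer than $m_0$ remain.
>    - Accumulate $Q_t=m_0^{-1}\sum_i h(y_i)\,x_i\,(x_i^\top Q_{t-1})$ over these samples.
>    - If $\|Q_t\|>3\sqrt d\,4^{-t}$, stop and return the top left singular vector of $Q_t$.
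> 3. If no test succeeds, return any unit vector.
>
> All entries are stored in fixed point with $O(\log d)$ bits.

**Theorem 4.1 (Upper Bound).** Fix a channel satisfying Assumption 3, and fix $\gamma\in(0,1)$. There is a constant $C$ such that the following holds for all large $d$. If
$$Cd\log d\le S\le d^2/\log d,\qquad n\ge Cd,\qquad pn\ge Cd\log(d^2/S),$$
then Algorithm 1 with suitable parameters uses at most $S$ bits and $p$ passes. For every $V$, it achieves $\|V^\top\hat u\|^2\ge1-\gamma$ with probability at least $0.9$.

The proof is in Appendix E.

**Remark 4.2 (Unbalanced channels).** If Assumption 1 fails, some bounded $h$ has $\mathbb E[h(y)z]\ne0$. The average of $h(y_i)x_i$ estimates $V\mathbb E[h(y)z]$ with mean squared error at most $\|h\|_\infty^2d/n$. One pass, $O(d)$ samples and $O(d\log d)$ bits then suffice.

## 5 Necessity of the Logarithmic Factor

**High level idea.** We cut the stream into blocks of $\alpha d$ samples. We show that reading one block multiplies the algorithm's information about $V$ by at most a constant, up to an additive error much smaller than $d$. Weak recovery needs information of order $d$, so many blocks are needed.

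To analyze a block, we draw $K$ independent *replicas* of $V$ from its posterior given the block and the past. Each replica is as likely as $V$ to be the truth, so the memory is equally informative about all of them. Each replica is then charged only a $1/K$ share of the stored bits, plus a cost for the dependence among replicas.

We bound that cost using only the Gram matrix of the replicas. It remains to control their overlaps. A second-moment argument does this for a block that is read for the first time. Assumption 2 does it for a block that has been read before.

**Theorem 5.1 (One Pass).** For every $r$ there is a constant $C=C(r)$ with the following property. For every channel satisfying Assumption 1 and every one-pass algorithm with $S$ bits and $n$ samples, if $V\sim\sigma$ then
$$\mathbb E\|V^\top\hat u\|^2\le e^{C(1+n/d)}\Big(\frac{S+d}{d^2}\Big)^{1/5}.$$

**Theorem 5.2 (Multiple Passes).** For every $r$ and $\kappa$ there is a constant $C=C(r,\kappa)$ with the following property. For every channel satisfying Assumption 2 and every $p$-pass algorithm with $S$ bits and $n$ samples, if $V\sim\sigma$ then
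$$\mathbb E\|V^\top\hat u\|^2\le e^{Cp(1+n/d)}\Big(\frac{S+d}{d^2}\Big)^{1/5}.$$

Both theorems are proved in Appendix B.

**Overall Memory-Sample Tradeoff.** Taking logarithms, and combining with Theorem 4.1 and Remark 4.2, gives the following.

**Corollary 5.3.** Fix a channel and let $Cd\log d\le S\le d^2/\log d$, for a large enough constant $C$.

1. One-pass weak recovery from $O(d)$ samples is possible if and only if Assumption 1 fails.
2. Under Assumptions 1 and 3, the one-pass sample complexity of weak recovery is $\Theta(d\log(d^2/S))$.
3. Under Assumptions 2 and 3, with $n\ge Cd$, weak recovery requires $pn=\Omega(d\log(d^2/S))$, and this order suffices.

Take $S\le d^{2-\epsilon}$ for a fixed $\epsilon>0$. Item 2 shows that the $d\log d$ samples used by online SGD for phase retrieval are optimal. Item 3 shows that truncated phase retrieval with $O(d)$ samples needs $\Omega(\log d)$ epochs, whatever the optimizer.

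The lower bound also applies when only some of the directions are hard, as in $y=z_1+z_2^2$.

**Corollary 5.4.** Write $z=(z',z'')$ and $V=[V',V'']$, and suppose that $\mathbb E[z''\mid y,z']=0$. Then the bound of Theorem 5.1 holds for $\mathbb E\|V''^\top\hat u\|^2$, even if the algorithm is given $V'$.

*Proof.* Given $V'$, the frame $V''$ is uniform in the orthogonal complement of $V'$. A sample is equivalent to the projection of $x$ on that complement together with the label $(y,z')$. This is a balanced model in dimension at least $d-r$. Projecting $\hat u$ on the complement and normalizing cannot reduce its overlap with $V''$. Now apply Theorem 5.1 and adjust $C$. ∎

**Conclusion.** In balanced models with second-order signal, the logarithmic gap between online and batch learning is caused by limited memory, and its size is $\Theta(\log(d^2/S))$. We have not determined the leading constant. Our multi-pass bound needs Assumption 2, so untruncated phase retrieval is settled here for one pass only.

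## A More on Preliminaries

In Appendices A to D, $C$ denotes a constant that may change from line to line. It depends only on $r$, and also on $\kappa$ when Assumption 2 is in force.

### A.1 Reduction to Regular Channels

Call a channel *regular* if the law of $z$ given $y$ has a positive density $a_y$ relative to $N(0,I_r)$, with $\mathbb E_y\|a_y\|_{L^2}^2<\infty$. By Jensen's inequality, $\iota:=\mathbb E\log a_y(z)$ is then finite.

**Lemma A.1.** It suffices to prove Theorems 5.1 and 5.2 for deterministic algorithms and regular channels.

*Proof.* Conditioning on the seed makes the algorithm deterministic. We may assume $d>r$, since the bounds are trivial for bounded $d$.

Replace each input by $x'=\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,g'$, with a fresh standard Gaussian $g'$, and keep its label. The result is a multi-index model with the same $V$, and Assumptions 1 and 2 are preserved. Its density $a_y$ is a conditional average of the Mehler kernel. Hence $a_y>0$ and $\mathbb E_y\|a_y\|^2_{L^2}\le\epsilon^{-r}$.

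After averaging over $V$, the law of $x$ given $(z,y)$ is rotation invariant, with $\|x\|^2$ distributed as $\|z\|^2+\chi^2_{d-r}$. So $x$ has a Lebesgue density given $y$. It follows that $(x',y)\to(x,y)$ as $\epsilon\to0$, both almost surely and in total variation of the laws.

Let $f$ be measurable with finite range. Approximating the indicators of its level sets in $L^1$ by bounded functions continuous in $x$ gives $\Pr[f(x',y)\ne f(x,y)]\to0$. There are finitely many pairs of a time and a state. The runs on the two streams therefore coincide with probability tending to $1$. The claimed bounds do not depend on $\epsilon$, so they pass to the limit. ∎

From now on the channel is regular. Let $P_0$ be the law under which $x\sim N(0,I_d)$ is independent of $y$, and $y$ has its usual marginal. Given $V$, a sample has density $a_y(V^\top x)$ relative to $P_0$.

### A.2 Gram Determinants

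For frames $V_1,\dots,V_K$, write $\mathbf V=[V_1,\dots,V_K]$ and $G=\mathbf V^\top\mathbf V$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$. Since $\operatorname{tr}G=Kr$, we may define
$$\Psi:=-\log\det G=\sum_j(\lambda_j-1-\log\lambda_j),\qquad \Delta:=\operatorname{tr}(G-I)_+ .$$
Every term in the sum is nonnegative.

**Lemma A.2.** If $\mathbf V\sim\sigma^K$, $\eta\in(0,1)$ and $Kr\le\eta d/4$, then $\mathbb E\,e^{(1-\eta)d\Psi/2}\le(2/\eta)^{(Kr)^2}$.

*Proof.* Put $q=Kr$ and $t=(1-\eta)d/2$. For $\nu>2t$, let
$$b(\nu)=\mathbb E(\chi^2_\nu)^{-t}=2^{-t}\,\Gamma(\nu/2-t)/\Gamma(\nu/2),$$
which decreases in $\nu$.

Realize $V_k$ as the polar factor of a standard Gaussian $d\times r$ matrix $W_k$. It is independent of $W_k^\top W_k$. The Gram determinant of $[W_1,\dots,W_K]$ equals $\det G\cdot\prod_k\det(W_k^\top W_k)$. The Gram determinant of $j$ standard Gaussian vectors is a product of independent variables $\chi^2_d,\dots,\chi^2_{d-j+1}$. Taking moments of order $-t$ gives
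$$\mathbb E(\det G)^{-t}\le\big(b(d-2q)/b(d)\big)^q.$$
For $d-2q\le\nu\le d-2$, we have $b(\nu)/b(\nu+2)=\nu/(\nu-2t)\le2/\eta$. Multiplying $q$ such ratios finishes the proof. ∎

## B Analysis of the Lower Bounds

**Blocks and turns.** Let $m=\lfloor\alpha d\rfloor$, where the constant $\alpha\le1/4$ is chosen in Appendix C. Pad the stream with samples that the algorithm ignores, and cut it into $\lceil n/m\rceil$ blocks of size $m$. A *turn* is one reading of one block, so there are $T=p\lceil n/m\rceil$ turns. Let $M_t$ be the state after turn $t$. Set
$$\theta=\Big(\frac{TS+d}{d^2}\Big)^{1/5},\qquad K=\lceil\theta^3d\rceil .$$
Note that $\theta^5d\ge1$. In particular, if $\theta$ is small then $d$ is large.

**The potential.** Draw $\tau$ uniformly from $[0,\theta d]$, and draw a standard Gaussian $d\times r$ matrix $W$, independently of everything else. Put $Y=(\tau,\sqrt\tau\,V+W)$. The algorithm does not see $Y$. Define
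$$U_t=(Y,M_1,\dots,M_t),\qquad s_t=I(V;U_t).$$
Comparing $\sqrt\tau\,V+W$ with $W$ gives $s_0\le r\theta d/2$.

**Lemma B.1 (One-step growth).** In the setting of either theorem, there are constants $\alpha,\theta_0>0$ such that, if $\theta\le\theta_0$, then $s_t\le C(s_{t-1}+\theta d)$ for all $1\le t\le T$.

*Proof of Theorems 5.1 and 5.2.* We claim that $\mathbb E\|V^\top\hat u\|^2\le C^{T+1}\theta$. This is trivial for $\theta>\theta_0$. Otherwise Lemma B.1 gives $s_T\le C^{T+1}\theta d$.

For a fixed unit vector $u$ and $V\sim\sigma$, the product of $\|V^\top u\|^2$ with an independent $\chi^2_d$ variable has law $\chi^2_r$. Jensen's inequality gives $\mathbb Ee^{d\|V^\top u\|^2/4}\le2^{r/2}$. Applying (1) conditionally on $U_T$, we get
$$\mathbb E\|V^\top\hat u\|^2\le4(s_T+r)/d,$$
which proves the claim. For large $d$ we have $T\le p(1+2n/(\alpha d))$. Also $\theta\le(T+1)((S+d)/d^2)^{1/5}$. Both theorems follow. ∎

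## C Proof of the One-step Growth Lemma

Fix a turn $t$. Let $D=(x_i,y_i)_{i\le m}$ be the block read in that turn, and write $U=U_t$. Draw $V_1,\dots,V_K$ independently from $\mathcal L(V\mid D,U)$. Each triple $(V_k,D,U)$ has the law of $(V,D,U)$. Define $\mathbf V,G,\Psi,\Delta$ as in Appendix A.2, and put
$$\mu=\mathbb E[V\mid D,U],\qquad J=\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf V\mid U)\,\|\,\sigma^K\big).$$
Since $\sigma^K$ is a product measure, $J\ge Ks_t$. By (1) and Lemma A.2, whenever $Kr\le\eta d/4$,
$$(1-\eta)\frac d2\,\mathbb E\Psi\le J+(Kr)^2\log(2/\eta). \tag{3}$$

We use four lemmas, each for $\theta\le\theta_0$ with $\theta_0$ small enough.

**Lemma C.1 (Replica inequality).** Let $\beta=0$, or let $\beta=1/(2\kappa)$ if Assumption 2 holds. Then $J$ is finite and
$$J\le I(D;U)+K\,I(V;U\mid D)+\frac{\alpha d}2\,\mathbb E\Psi+(1-\beta+9\sqrt\alpha)\frac d2\,\mathbb E\Delta+CK .$$

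**Lemma C.2.** $I(D;U)\le CK\theta d$ and $I(V;U\mid D)\le s_{t-1}$.

**Lemma C.3.** $\mathbb E\Delta\le K\,\mathbb E\|\mu\|_F^2+CK\theta$ and $\mathbb E\Delta\le\mathbb E\Psi+CK\theta$.

**Lemma C.4 (Overlap after a fresh block).** Suppose that $p=1$ and Assumption 1 holds. If $\alpha$ is small enough in terms of $r$, then $\mathbb E\|\mu\|_F^2\le C(s_{t-1}/d+d^{-1/4})$.

### C.1 Proof of Lemma B.1

Take $\theta_0$ small enough that (3) applies for the values of $\eta$ below. Since $K\le2\theta d$, the last term of (3) is at most $CK\theta d$.

*One pass.* Take $\beta=0$, $\eta=1/2$, and $\alpha\le1/4$ as in Lemma C.4. By (3), $(\alpha d/2)\mathbb E\Psi\le J/2+CK\theta d$. The first bound of Lemma C.3, Lemma C.4 and $d^{-1/4}\le\theta$ give $d\,\mathbb E\Delta\le CK(s_{t-1}+\theta d)$. Lemmas C.1 and C.2 now yield
$$J/2\le CK(s_{t-1}+\theta d).$$

*Multiple passes.* Take $\beta=1/(2\kappa)$, $\sqrt\alpha=\beta/20$ and $\eta=\beta/4$. Lemmas C.1 and C.2 and the second bound of Lemma C.3 give
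$$J\le Ks_{t-1}+\Big(1-\frac\beta2\Big)\frac d2\,\mathbb E\Psi+CK\theta d .$$
Since $1-\beta/2\le(1-\eta)^2$, inequality (3) bounds the middle term by $(1-\eta)J+CK\theta d$. Hence
$$\eta J\le Ks_{t-1}+CK\theta d.$$

In both cases, the lemma follows from $Ks_t\le J$. ∎

### C.2 Lemmas for the One-step Analysis

*Proof of Lemma C.1.* We expand
$$R=\mathbb E\,\mathrm{KL}\big(\mathcal L(D,\mathbf V\mid U)\,\|\,P_0^m\otimes\sigma^K\big)$$
by the chain rule, in both orders.

**The block first.** Let $\delta=\mathrm{KL}(\mathcal L(D)\|P_0^m)\ge0$, so that $I(V;D)=m\iota-\delta$. The replicas are independent given $(D,U)$. Therefore
$$R=I(D;U)+\delta+K\,I(V;D,U)\le I(D;U)+Km\iota+K\,I(V;U\mid D). \tag{4}$$

**The replicas first.** We also have
$$R=J+\mathbb E\,\mathrm{KL}\big(\mathcal L(D\mid\mathbf V,U)\,\|\,P_0^m\big). \tag{5}$$
The right side of (4) is finite by Lemma C.2, so $J<\infty$. By (3), $\mathbb E\Psi<\infty$, so $G$ is almost surely invertible.

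Let $H=(I-G^{-1})_+$, which satisfies $0\preceq H\preceq I$. Let $\varphi_G$ be the density of $N(0,G)$. Writing $\zeta=\mathbf V^\top x$, define
$$f(x,y)=\Big(\prod_{k=1}^Ka_y(V_k^\top x)\Big)\frac{\varphi_I(\zeta)}{\varphi_G(\zeta)}\exp\Big(\frac\beta2\zeta^\top H\zeta-\frac12\operatorname{tr}H\Big).$$

We claim that $\mathbb E_{P_0}f\le1$ for each fixed $\mathbf V$. Under $P_0$, the vector $\zeta\sim N(0,G)$ is independent of $y$. The first two factors change its conditional law to that of $K$ independent draws from $\mathcal L(z\mid y)$. This proves the claim for $\beta=0$. For $\beta=1/(2\kappa)$, under this changed law and with an independent standard Gaussian $g$,
$$\mathbb Ee^{\beta\zeta^\top H\zeta/2}=\mathbb Ee^{\sqrt\beta\,g^\top H^{1/2}\zeta}\le\mathbb Ee^{g^\top Hg/4}=\det(I-H/2)^{-1/2}\le e^{\operatorname{tr}H/2}.$$
So the claim holds in this case too.

By (1), the last term of (5) is at least $\sum_i\mathbb E\log f(x_i,y_i)$. Each pair $(V_k,D)$ has the law of $(V,D)$, so the factors $a_y$ contribute exactly $Km\iota$. Moreover,
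$$\log\frac{\varphi_I(\zeta)}{\varphi_G(\zeta)}=-\frac\Psi2-\frac12\zeta^\top(I-G^{-1})\zeta\ \ge\ -\frac\Psi2-\frac12\zeta^\top H\zeta .$$
When we compare with (4), the terms $Km\iota$ cancel:
$$J\le I(D;U)+K\,I(V;U\mid D)+\mathbb E\Big[\frac m2\Psi+\frac{1-\beta}2\sum_i\zeta_i^\top H\zeta_i+\frac m2\operatorname{tr}H\Big]. \tag{6}$$

**The quadratic term.** Let $X$ be the matrix with rows $x_i^\top$. Then $\operatorname{tr}H\le\Delta$ and
$$\sum_i\zeta_i^\top H\zeta_i=\operatorname{tr}(X^\top X\,\mathbf VH\mathbf V^\top)\le\|X\|^2\operatorname{tr}(HG)=\|X\|^2\Delta .$$
The matrix $X$ is standard Gaussian. Hence $\Pr[\|X\|>\sqrt d+2\sqrt m]\le e^{-m/2}$ and $\mathbb E\|X\|^4\le Cd^2$. Using $\Delta\le Kr$ and Cauchy-Schwarz on the exceptional event, we get
$$\mathbb E[\|X\|^2\Delta]\le(1+8\sqrt\alpha)\,d\,\mathbb E\Delta+CK.$$
Substituting in (6) proves the lemma. ∎

*Proof of Lemma C.2.* The states contain at most $TS$ bits, and $Y$ is independent of $D$ given $V$. Thus $I(D;U)\le s_0+TS$. The first claim follows from $TS\le\theta^5d^2\le K\theta d$.

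For the second claim, note that the blocks and $Y$ are independent given $V$. Fixing $M_1,\dots,M_{j-1}$ restricts the blocks to a product set. So the blocks remain independent given $(V,U_{j-1})$. Now expand
$$I(V;U_t\mid D)=I(V;Y\mid D)+\sum_{j\le t}I(V;M_j\mid U_{j-1},D).$$
The first term is at most $I(V;Y)$. If turn $j$ reads $D$, then $M_j$ is a function of $(U_{j-1},D)$, and its term vanishes. This includes $j=t$. Otherwise $M_j$ is independent of $D$ given $(V,U_{j-1})$, and its term is at most $I(V;M_j\mid U_{j-1})$. The total is at most $s_{t-1}$. ∎

*Proof of Lemma C.3.* Let $\Sigma$ be the covariance matrix of the $dr$ entries of $V$ given $(D,U)$. Integrate (2) over $\tau\in[0,\theta d]$, with $F=(D,M_1,\dots,M_t)$. This gives
$$\mathbb E\|\Sigma\|_F^2\le r/(\theta d).$$

Put $E_k=V_k-\mu$ and write
$$G=I+(\mathbf 1\mathbf 1^\top-I_K)\otimes\mu^\top\mu+N .$$
The diagonal blocks of $N$ vanish. For $j\ne k$, its blocks are $N_{jk}=\mu^\top E_k+E_j^\top\mu+E_j^\top E_k$.

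The matrix $B$ whose $(j,k)$ block is $\mu^\top E_k$, for all $j$ and $k$, has rank at most $r$. Since $\|\mu\|\le1$, we have $\mathbb E\|B\|_F^2\le K^2r^2\,\mathbb E\|\Sigma\|$. Deleting the diagonal blocks at most doubles the nuclear norm. For $j\ne k$, conditional independence gives $\mathbb E\|E_j^\top E_k\|_F^2\le r\,\mathbb E\|\Sigma\|_F^2$. Bounding each nuclear norm by the square root of the rank times the Frobenius norm, we obtain
$$\mathbb E\|N\|_*\le CK\Big((\theta d)^{-1/4}+\sqrt{K/(\theta d)}\Big)\le CK\theta. \tag{7}$$
The last step uses $\theta^5d\ge1$ and $K\le2\theta^3d$.

We have $G-I\preceq\mathbf 1\mathbf 1^\top\otimes\mu^\top\mu+N$. Hence $\Delta\le K\|\mu\|_F^2+\|N\|_*$, and (7) gives the first bound.

The Kronecker product has rank at most $r$. By Weyl's inequality, $\lambda_{r+j}-1$ is at most the $j$th largest eigenvalue of $N$. Also $\lambda_1\le K$. Therefore
$$\Delta\le\Psi+\sum_j(\log\lambda_j)_+\le\Psi+r\log K+\|N\|_* .$$
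Since $K\ge\theta^{-2}$, we have $\log K\le\sqrt K\le K\theta$. With (7), this gives the second bound. ∎

## D Proof of Lemma C.4

We first show that two independent unit vectors, each with density at most $e^\ell$, rarely have overlap much above $\ell/d$. A direct change of measure gives only $\sqrt{\ell/d}$, which is too weak for Lemma B.1.

**Lemma D.1.** Let $d$ be large and $\ell\ge0$. Let $\nu,\nu'$ be measures on the unit sphere of $\mathbb R^d$, each of mass at most $1$ and each bounded by $e^\ell$ times the uniform distribution. For $d^{-1/2}\le w\le1$,
$$(\nu\otimes\nu')\{\langle u,u'\rangle\ge w\}\le256\exp\big(2\ell w-dw^2/60\big).$$

*Proof.* Denote the left side by $\epsilon$, and call $(u,u')$ an edge if $\langle u,u'\rangle\ge w$. Complete each measure to a probability measure by adding a point with no edges. Draw $k=\lceil1/w\rceil$ independent points from each. Two applications of Jensen's inequality show that all $k^2$ cross pairs are edges with probability at least $\epsilon^{k^2}$.

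On this event, let $G$ be the Gram matrix of the $2k$ vectors. Pairing $G-I$ with the normalized indicators of the two groups gives $\|G-I\|\ge kw\ge1$. So $G$ is singular or has an eigenvalue at least $2$. In either case, $\Psi\ge1-\log2>0.3$.

Change measure to the uniform distribution, and apply Markov's inequality and Lemma A.2 with $r=1$ and $\eta=1/2$:
$$\epsilon^{k^2}\le e^{2k\ell}\,4^{4k^2}e^{-0.3d/4}.$$
Take $k^2$-th roots and use $w/2\le1/k\le w$. ∎

**Lemma D.2.** Under Assumption 1, there is $c_1=c_1(r)\ge1$ such that, whenever $\rho=\|V_1^\top V_2\|<1$,
$$\mathbb E_{P_0}\big[a_y(V_1^\top x)\,a_y(V_2^\top x)\big]\le(1-\rho^2)^{-c_1}.$$

*Proof.* Expand $a_y$ in orthonormal Hermite polynomials. The coefficient of a polynomial $\mathrm{He}$ is $\mathbb E[\mathrm{He}(z)\mid y]$, whose mean square is at most $1$. The constant coefficient is $1$. The coefficients of degree one vanish by Assumption 1.

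Conditional expectation from $V_2^\top x$ to $V_1^\top x$ preserves Hermite degree and has norm at most $\rho^j$ in degree $j$. The left side is therefore at most
$$1+\sum_{j\ge2}\binom{j+r-1}{j}\rho^j=(1-\rho)^{-r}-r\rho .$$
The logarithm of this expression, divided by $-\log(1-\rho^2)$, is continuous on $(0,1)$ and has finite limits at both ends. So it is bounded. ∎

*Proof of Lemma C.4.* Take $\alpha=1/(1920c_1r^2)$, and write $U'=U_{t-1}$. Since $M_t$ is a function of $(D,U')$, the replicas are independent draws from $\mathcal L(V\mid D,U')$. Since $p=1$, the block $D$ is independent of $U'$ given $V$.

**A second-moment bound.** Let $\pi$ be the density of $V$ given $U'$, relative to $\sigma$. Put $L_V=\prod_ia_{y_i}(V^\top x_i)$ and $Z=\int L_V\,\pi(V)\,d\sigma(V)$.

Given $U'$, the block $D$ has density $Z$ relative to $P_0^m$, so $\Pr[Z<1/d]\le1/d$. The triple $(D,V_1,V_2)$ has density $L_{V_1}L_{V_2}\pi(V_1)\pi(V_2)/Z$ relative to $P_0^m\otimes\sigma^2$. Let $\rho=\|V_1^\top V_2\|$. By Lemma D.2, every event $\mathcal E$ determined by $(U',V_1,V_2)$ satisfies
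$$\Pr[\mathcal E]\le\frac1d+d\;\mathbb E_{U'}\!\iint_{\mathcal E}(1-\rho^2)^{-c_1m}\,\pi(V_1)\pi(V_2)\,d\sigma\,d\sigma. \tag{8}$$
We apply this with
$$\ell=\big\lceil\max\{\log\pi(V_1),\ \log\pi(V_2),\ d^{3/4}\}\big\rceil,\qquad\mathcal E=\{\rho>240r\ell/d\}.$$
On $\mathcal E$ we have $\ell<d/240$. Fix $U'$ and one such value of $\ell$. On the corresponding part of the integral, the measure is dominated by $\nu\otimes\nu$, where $\nu=\pi\mathbf 1\{\pi\le e^\ell\}\,\sigma$.

**Large overlaps.** For two frames, $\det G\le1-\rho^2$. Lemma A.2 thus gives $\iint(1-\rho^2)^{-d/4}d\sigma\,d\sigma\le C$. Since $c_1m\le d/8$, the region $\rho>1/2$ contributes at most
$$Ce^{2\ell}(3/4)^{d/8}\le Ce^{-d/40}.$$

**Small overlaps.** Cover the rest of $\mathcal E$ by at most $\log_2d$ shells $\{rw<\rho\le\min(2rw,1/2)\}$, where $w=2^j\cdot240\ell/d$ and $j\ge0$. On such a shell,
$$(1-\rho^2)^{-c_1m}\le e^{8c_1mr^2w^2}\le e^{dw^2/240}.$$
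Also, some entry of $V_1^\top V_2$ exceeds $w$ in absolute value. Apply Lemma D.1 to the column marginals of $\nu$, for each entry and each sign. Since $2\ell w\le dw^2/120$, the shell has $(\nu\otimes\nu)$-measure at most $Ce^{-dw^2/120}$. It therefore contributes at most $Ce^{-dw^2/240}\le Ce^{-\sqrt d}$.

**Final result.** Summing over shells and over $\ell$ in (8) gives $\Pr[\mathcal E]\le C/d$. We have $\mathbb E\log\pi(V)=s_{t-1}$, and the negative part of $\log\pi(V)$ has mean at most $1/e$. Hence $\mathbb E\ell\le2s_{t-1}+d^{3/4}+2$. It follows that
$$\mathbb E\|\mu\|_F^2=\mathbb E\operatorname{tr}(V_1^\top V_2)\le r\,\mathbb E\rho\le\frac{240r^2\,\mathbb E\ell}d+r\Pr[\mathcal E]\le C\Big(\frac{s_{t-1}}d+d^{-1/4}\Big).\qquad∎$$

## E Analysis of Algorithm 1

*Proof of Theorem 4.1.* Constants here depend on the channel and on $\gamma$. Set $\eta=\sqrt\gamma/5$ and
$$m_0=\lceil C_0d\rceil,\qquad k=\Big\lfloor\frac S{C_1d\log d}\Big\rfloor,\qquad T_0=\Big\lceil\log_2\big(400\sqrt{d/k}\big)\Big\rceil .$$
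Since $S\le d^2/\log d$, we have $T_0=O(\log(d^2/S))$. For $C$ large enough, $k\ge1$ and $p\lfloor n/m_0\rfloor\ge T_0$, so $p$ passes suffice.

**Concentration.** Let $A_t=m_0^{-1}\sum_ih(y_i)x_ix_i^\top$, summed over the block of round $t$. Take $C_0$ large. By Bernstein's inequality and a net argument (Vershynin, 2018), with probability $1-o(1)$ every block used satisfies
$$\|A_t-V\Lambda V^\top\|\le\eta,\qquad m_0^{-1}\sum_ix_ix_i^\top\preceq4I .$$
All partial sums of $A_t$ then have norm at most $4\|h\|_\infty$. Also $\|Q_0\|\le3\sqrt d$ with probability $1-o(1)$. We work on these events. The rest of the proof uses no independence between rounds.

**Precision.** Let $\bar Q_t=A_t\cdots A_1\bar Q_0$ be the iterates in exact arithmetic. Since $T_0=O(\log d)$, the stored values and the amplification of rounding errors are at most polynomial in $d$. So $O(\log d)$ bits per entry ensure
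$$\|Q_t-\bar Q_t\|\le4^{-T_0},\qquad\|Q_t-A_tQ_{t-1}\|\le\eta4^{-T_0}.$$
The two stored $d\times k$ matrices fit in $S$ bits if $C_1$ is large.

**The test succeeds.** Let $P$ be the projection on the range of $V\Lambda V^\top$, and let $P^\perp=I-P$. If $\|P^\perp u\|\le\|Pu\|$, then
$$\|PA_tu\|\ge(1-\sqrt2\eta)\|Pu\|\ge\tfrac12\|Pu\|,\qquad\|P^\perp A_tu\|\le\sqrt2\eta\|Pu\|\le\tfrac12\|Pu\| .$$
So each $A_t$ preserves this cone, and $\Phi=A_{T_0}\cdots A_1$ has $\|\Phi\|\ge2^{-T_0}$.

A top right singular vector $w$ of $\Phi$ is independent of $\bar Q_0$. Hence $\|w^\top\bar Q_0\|\ge\sqrt k/100$ with probability at least $0.98$. In that case
$$\|\bar Q_{T_0}\|\ge2^{-T_0}\sqrt k/100\ge4\sqrt d\,4^{-T_0},$$
so the test succeeds by round $T_0$.

**The output is accurate.** At the first successful round $t$, we have $\|Q_{t-1}\|\le3\sqrt d\,4^{-(t-1)}<4\|Q_t\|$. Therefore
$$\|P^\perp Q_t\|\le\eta\|Q_{t-1}\|+\eta4^{-T_0}\le5\eta\|Q_t\|.$$
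The top left singular vector $\hat u$ of $Q_t$ thus satisfies $\|P^\perp\hat u\|\le5\eta=\sqrt\gamma$. The range of $P$ lies in the span of $V$, so $\|V^\top\hat u\|^2\ge1-\gamma$. ∎
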